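# The Exact Sensitivity Threshold of Wasserstein Robust Performative Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deployed model can change the data on which it is later retrained. Wang, Wang and Johansson showed that retraining on a Wasserstein-penalized worst-case risk converges when this feedback is weak relative to the smoothness of the loss. We determine exactly how much feedback can be tolerated, for every Wasserstein order, every sample size, and both constant and decision-dependent penalties. Below the threshold, the stable point is unique, and risk minimization and gradient descent converge to it linearly. Above it, uniqueness can fail. For constant penalties, no deterministic method has a better dimension-free rate per deployment. For empirical distributions, and under 2-Wasserstein sensitivity, the threshold stays bounded away from zero as the smoothness constants grow, so it exceeds the earlier one by an unbounded factor. In particular, under 2-Wasserstein sensitivity, a suitable penalty raises the classical threshold $m/L$ for $m$-strongly convex losses with $L$-Lipschitz gradient to $\sqrt{m/L}$. The worst-case suboptimality bound grows only by a factor $3/2$.

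**Index Terms:** Performative stability, Wasserstein robustness, sensitivity threshold, lower bounds

## I. Introduction

Predictions that inform decisions often alter the population being predicted. Loan applicants, for example, adjust their records once a scoring rule is in use. A learner who responds by retraining enters a feedback loop, whose fixed points are called performatively stable [2].

Suppose that the loss is $m$-strongly convex, that its parameter gradient is $L$-Lipschitz in the data, and that the data distribution is $\varepsilon$-Lipschitz in the model. Retraining then converges for $\varepsilon<m/L$, and it may fail otherwise [2].

Since each round supplies only a sample, it is natural to retrain by distributionally robust optimization (DRO) [3], [4]. Wang, Wang and Johansson [1] do so with a Wasserstein penalty that may depend on the model. They prove convergence of robust repeated risk minimization (DR-RRM) and robust repeated gradient descent (DR-RGD). Both of their conditions allow a sensitivity of order at most $1/L$ as $L$ grows.

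These conditions ignore a benefit of the adversary. A sample that strongly influences the gradient is also one on which the adversary adds much curvature to the robust loss. We compute the exact balance between the two effects.

**Table I.** Admissible sensitivities for a constant penalty $\lambda$. Here $\mu$ is the concavity modulus of the inner problem.

| Result | Sensitivity measured in | Convergence for |
|---|---|---|
| [1, Thm. 1] | $W_1$ | $\varepsilon<(m\mu-L^2)/(2\lambda L)$ |
| [1, Thm. 2] | $W_1$ | $\varepsilon<m\mu/(2\lambda L)$ |
| This work | $W_1$, $n$ samples | $\varepsilon<\sqrt{m\mu/n}/\lambda$, exact if $L^2\ge nm\mu$ |
| This work | $W_2$ | $\varepsilon<\sqrt{m\mu}/\lambda$, exact if $L^2\ge m\mu$ |

### A. Our Contributions

1. **Threshold.** We define a number $\varepsilon_\star$ from the problem constants and evaluate it in the main cases (Lemma 2). It is strictly larger than both thresholds of [1], with one exception. For a constant penalty and arbitrary $W_1$-sensitive distributions, it equals the DR-RGD threshold of [1], which we thereby show to be optimal in that case.
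2. **Convergence.** For $\varepsilon<\varepsilon_\star$, robust risk minimization contracts at rate $\varepsilon/\varepsilon_\star$, and the unmodified DR-RGD also converges linearly. Both results allow inexact inner maximization (Theorems 1 and 2).
3. **Tightness.** The threshold cannot be raised for any choice of the constants. For constant penalties, the rate is optimal among deterministic methods (Theorem 3).
4. **Suboptimality.** Under $W_2$-sensitivity, the penalty $m/\varepsilon^2$ stabilizes retraining whenever $\varepsilon^2$ times the curvature of the loss in the data is below $m$. For losses concave in the data, this covers every sensitivity (Theorem 4).

### B. Related literature

The closest work is [1], whose model we adopt. Its surrogate loss comes from Sinha et al. [3]. Jia et al. [5] introduced repeated robust risk minimization, which is the exact form of our Algorithm 1. They also observed that robustness can help convergence. When the robust risk equals the nominal risk plus a data-independent $m'$-strongly convex regularizer, Theorem 1 of their 2024 preprint gives the threshold $(m+m')/L$. We need no such representation, and our bounds in Table I do not involve $L$. Kullback–Leibler ambiguity is studied in [6].

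The nonrobust theory is developed in [2], [7], [8], with lower bounds on rates in [9], and it is extended to saddle problems in [10]. Applying the standard contraction condition of this theory to the robust surrogate, with the smoothness constants of [1], gives the DR-RGD threshold of [1]. Past the classical threshold, finding a stable point is hard in general [11]. Known remedies include passing to mixtures of models [12] and adding a ridge term [2, App. E], [13].

Three earlier ideas enter our proofs. Lemma 3 refines the classical monotonicity argument for saddle functions [14]. Theorem 3 adapts the encoding of fixed-point problems in [11] to the robust loss, and it uses a resisting oracle in the manner of [15].

Section II sets up the problem, and Section III states the convergence and tightness results. Section IV bounds the suboptimality, Section V gives an example, and Section VI concludes. The proofs for Section III are in the Appendix.

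## II. Preliminaries and problem statement

### A. Performative prediction

Models lie in a closed convex set $\Theta\subset\mathbb R^k$. Data lie in a compact convex set $\Xi\subset\mathbb R^d$ of diameter $D_\xi$. After passing to affine hulls, we may assume that both sets have interior points. Deploying $\theta$ produces the observed distribution $\hat{\mathbb P}(\theta)$ on $\Xi$. For a loss $l$, the performative risk is $\mathrm{PR}(\theta)=\mathbb E_{\xi\sim\hat{\mathbb P}(\theta)}\,l(\theta,\xi)$.

Vector norms are Euclidean. We write $\|S\|_p=(\mathbb E|S|^p)^{1/p}$ for a random variable $S$, and $W_p$ for the $p$-Wasserstein distance.

### B. Distributionally robust optimization

Given a penalty $\lambda(\theta)>0$, put
$$\phi(\theta,\xi,\zeta)=l(\theta,\zeta)-\lambda(\theta)\|\zeta-\xi\|^2,\qquad f(\theta,\xi)=\max_{\zeta\in\Xi}\phi(\theta,\xi,\zeta).$$
For continuous $l$, the duality result of [3] states that
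$$\sup_{\mathbb Q}\{\mathbb E_{\mathbb Q}\,l(\theta,\cdot)-\lambda(\theta)W_2^2(\mathbb Q,\mathbb P)\}=\mathbb E_{\mathbb P}\,f(\theta,\cdot).$$

### C. Distributionally robust performative prediction

The robust performative risk is $\mathrm{RPR}(\theta)=\mathbb E_{\xi\sim\hat{\mathbb P}(\theta)}f(\theta,\xi)$. The retraining map is
$$G(\theta)=\arg\min_{x\in\Theta}\ \mathbb E_{\xi\sim\hat{\mathbb P}(\theta)}f(x,\xi).$$
As in [1], a *stable point* is a model $\theta_s$ with $G(\theta_s)=\theta_s$.

## III. Main results

Fix $p\in[1,\infty)$, $n\in\mathbb N\cup\{\infty\}$ and $\varepsilon>0$.

**Assumption 1.** For all $\theta,\theta'$, we have $W_p(\hat{\mathbb P}(\theta),\hat{\mathbb P}(\theta'))\le\varepsilon\|\theta-\theta'\|$. If $n<\infty$, each $\hat{\mathbb P}(\theta)$ is uniform on a list of $n$ points, with repetitions allowed.

**Assumption 2.** The loss is $C^1$ and $m$-strongly convex in $\theta$. The gradient $\nabla_\theta l$ is $L_{\theta\theta}$-Lipschitz in $\theta$ and $L$-Lipschitz in $\zeta$. The gradient $\nabla_\zeta l$ is $L$-Lipschitz in $\theta$. Here $L_{\theta\theta}\ge m>0$ and $L>0$.

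**Assumption 3.** We have $0<\lambda_{\min}\le\lambda(\theta)\le\bar\lambda$ and $\|\nabla\lambda\|\le L_\lambda$. The gradient $\nabla\lambda$ is $H_\lambda$-Lipschitz, and $\gamma:=m-H_\lambda D_\xi^2>0$. For a *constant penalty* we take $\lambda_{\min}=\bar\lambda$ and $L_\lambda=H_\lambda=0$. Otherwise $\lambda_{\min}<\bar\lambda$ and $L_\lambda>0$.

**Assumption 4.** Each $\phi(\theta,\xi,\cdot)$ is $\mu$-strongly concave, with $\mu>0$. Its maximizer is denoted by $\zeta^*(\theta,\xi)$.

For $(p,n)=(1,\infty)$, these are the assumptions of [1]. That paper uses two mixed Lipschitz constants. Each of the two mixed conditions is equivalent to
$$|l(\theta,\zeta)-l(\theta',\zeta)-l(\theta,\zeta')+l(\theta',\zeta')|\le L\|\theta-\theta'\|\|\zeta-\zeta'\|,\tag{1}$$
so $L$ may be taken to be the smaller one. If each individual's response is $\varepsilon$-Lipschitz in $\theta$, as in the experiments of [1], then Assumption 1 holds for every $p$.

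Put
$$K=2L_\lambda D_\xi,\qquad \beta=L_{\theta\theta}+H_\lambda D_\xi^2+\frac{(L+K)^2}{\mu},\qquad \ell_0=K+\frac{2\bar\lambda(L+K)}{\mu}.$$
Both $\phi$ and $f$ are $\gamma$-strongly convex in $\theta$. We also use the following facts.

**Lemma 1** ([1, Lemmas 3 and 4]). *Under Assumptions 2–4, $\nabla_\theta\phi$ is $(L+K)$-Lipschitz in $\zeta$. Moreover, $\nabla_\theta f(\theta,\xi)=\nabla_\theta\phi(\theta,\xi,\zeta^*(\theta,\xi))$, and this gradient is $\beta$-Lipschitz in $\theta$ and $\ell_0$-Lipschitz in $\xi$.*

In this notation, Theorems 1 and 2 of [1] require, respectively,
$$\kappa_{\rm rm}:=\frac{\varepsilon\ell_0}{\gamma}+\frac{(L+K)^2}{\gamma\mu}<1\qquad\text{and}\qquad\varepsilon<\frac{\gamma}{\ell_0}.\tag{2}$$

To define the exact threshold, let, for $s\ge0$,
$$h(s)=\sup\big\{c^\top w+(b-c)^\top N(2\bar\lambda w-b+c)\big\}.\tag{3}$$
The supremum is over vectors with $\|b\|\le L$, $\|c\|\le K$, $\|w\|\le s$ and symmetric matrices $0\preceq N\preceq\mu^{-1}I$, in any finite dimension. As Lemma 3 shows, $h(s)$ bounds the loss of curvature caused by a sample that moves $s$ times as fast as the model.

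Let $\mathcal S_n$ be the set of nonnegative random variables that are uniform on a list of $n$ values. Let $\mathcal S_\infty$ be the set of all bounded nonnegative random variables. Define
$$\varepsilon_\star=\inf\{\|S\|_p:\ S\in\mathcal S_n,\ \mathbb E\,h(S)\ge\gamma\},\qquad\kappa=\varepsilon/\varepsilon_\star.\tag{4}$$

**Lemma 2.** *The function $h$ is continuous, convex and nondecreasing, with $h(0)=0$. The threshold $\varepsilon_\star$ is finite and satisfies the following.*

1. *We have $\varepsilon_\star\ge\gamma/\ell$, with equality for $(p,n)=(1,\infty)$, where*
$$\ell=\max_{0\le t\le2\bar\lambda/\mu}\Big\{Lt+K\sqrt{1+(1-\mu/\bar\lambda)t^2}\Big\}\le\ell_0 .$$
2. *Let $a=1$ if $p\ge2$, and let $a=n$ if $p=1$ and $n<\infty$. In both cases,*
$$\varepsilon_\star\ge\frac{2\gamma}{K+\sqrt{K^2+4a\gamma\bar\lambda^2/\mu}},$$
*with equality if $L\ge K+\sqrt{a\gamma\mu}$.*
3. *For a constant penalty, $n=\infty$ and $1\le p\le2$,*
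$$\varepsilon_\star=\inf_{0<q\le1}\frac{m\mu+qL^2}{2\lambda L\,q^{1-1/p}}.$$
4. *We have $\varepsilon_\star>\gamma/\ell_0$, unless the penalty is constant and $(p,n)=(1,\infty)$.*

For example, if $\mu=2\bar\lambda$, then $\ell=\sqrt{L^2+K^2}$ while $\ell_0=L+2K$. The bound in the second claim is independent of $L$, whereas $\gamma/\ell_0\to0$ as $L\to\infty$.

Both convergence theorems rest on the next inequality, in which the model and the sample move simultaneously.

**Lemma 3.** *Let Assumptions 2–4 hold, and let $r=\|\theta-\theta'\|>0$. For all $\xi,\xi'\in\Xi$,*
$$\big(\nabla_\theta f(\theta,\xi)-\nabla_\theta f(\theta',\xi')\big)^\top(\theta-\theta')\ge r^2\Big[\gamma-h\Big(\frac{\|\xi-\xi'\|}{r}\Big)\Big].\tag{5}$$

### A. Performative risk minimization

As in [1], the learner can compute a point $\tilde\zeta(x,\xi)\in\Xi$ within distance $\delta\ge0$ of $\zeta^*(x,\xi)$. This gives the gradient estimate
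$$g(x;\theta)=\mathbb E_{\xi\sim\hat{\mathbb P}(\theta)}\nabla_\theta\phi(x,\xi,\tilde\zeta(x,\xi)).$$
By Lemma 1, its error is at most $(L+K)\delta$.

> **Algorithm 1** (robust risk minimization with $J$ inner steps). For $t=0,1,\dots$:
> 1. Deploy $\theta_t$, observe $\hat{\mathbb P}(\theta_t)$, and set $x_0=\theta_t$.
> 2. For $j=0,\dots,J-1$, set $x_{j+1}=\mathrm{Proj}_\Theta\big(x_j-g(x_j;\theta_t)/\beta\big)$.
> 3. Set $\theta_{t+1}=x_J$.

**Theorem 1.** *Under Assumptions 1–4, the map $G$ is $\kappa$-Lipschitz. If $\varepsilon<\varepsilon_\star$, there is a unique stable point $\theta_s$, and the following hold.*

1. *If $J$ is large enough that $\kappa_J:=\kappa+(1+\kappa)(1-\gamma/\beta)^J<1$, then Algorithm 1 satisfies*
$$\|\theta_t-\theta_s\|\le\kappa_J^t\|\theta_0-\theta_s\|+\frac{(L+K)\delta}{\gamma(1-\kappa_J)}.$$
2. *Exact retraining, $\theta_{t+1}=G(\theta_t)$, satisfies $\|\theta_t-\theta_s\|\le\kappa^t\|\theta_0-\theta_s\|$.*

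**Remark 1.** Lemma 2 gives $\kappa\le\kappa_{\rm rm}-(L+K)^2/(\gamma\mu)$. The rate per deployment is therefore strictly better than that of [1, Thm. 1] for all values of the constants.

Unlike DR-RRM, Algorithm 1 refreshes the adversarial points within a round. Some change to DR-RRM is necessary. Take $l=\frac m2\theta^2+L\theta\zeta$, a constant penalty, and data fixed at $0$, so that $\mu=2\lambda$. Near $0$, DR-RRM maps $\theta$ to $-L^2\theta/(m\mu)$. For $L^2>m\mu$, it is unstable even without performativity.

### B. Performative gradient descent

The gradient method of [1] reaches the threshold without modification.

> **Algorithm 2** (DR-RGD [1]). For $t=0,1,\dots$, deploy $\theta_t$ and set $\theta_{t+1}=\mathrm{Proj}_\Theta\big(\theta_t-\eta\,g(\theta_t;\theta_t)\big)$.

**Lemma 4.** *Let Assumptions 2–4 hold. Let $0<\eta<2/(\beta+\gamma)$, $\omega=1-\eta(\beta+\gamma)/2$ and $r=\|\theta-\theta'\|>0$. Then*
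$$\big\|\theta-\theta'-\eta\big(\nabla_\theta f(\theta,\xi)-\nabla_\theta f(\theta',\xi')\big)\big\|\le r\Big[1-\eta\gamma+\eta\omega\,h\Big(\frac{\|\xi-\xi'\|}{\omega r}\Big)\Big].$$

**Theorem 2.** *Let Assumptions 1–4 hold with $\varepsilon<\varepsilon_\star$, and let $0<\eta\le2(1-\kappa)/(\beta+\gamma)$. Then Algorithm 2 satisfies*
$$\|\theta_t-\theta_s\|\le\big(1-\eta\gamma(1-\kappa)\big)^t\|\theta_0-\theta_s\|+\frac{(L+K)\delta}{\gamma(1-\kappa)}.$$

**Remark 2.** With the largest step size, the first term is halved every $O\big((\beta/\gamma)(1-\kappa)^{-2}\big)$ iterations. The bound of [1, Thm. 2] needs order $(\beta/\gamma)^2(1-\varepsilon\ell_0/\gamma)^{-2}$ iterations. Linear dependence on $\beta/\gamma$ is familiar under the classical sensitivity condition [8]. Here it holds for all $\varepsilon<\varepsilon_\star$.

### C. Tightness of the threshold and the rate

An *instance* is a choice of $\Theta,\Xi,l,\lambda,\hat{\mathbb P}$ that satisfies Assumptions 1–4 with given constants.

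**Theorem 3.** *Fix any values of the constants allowed by Assumptions 1–4, including $p$ and $n$.*

1. *If $\varepsilon>\varepsilon_\star$, some instance has at least three stable points.*
2. *Let the penalty be constant, and let $0<\kappa'<\kappa$. For every $k$, there are a ball $\Theta\subset\mathbb R^k$ centered at $0$, a set $\Xi$, a loss $l$ and a family of distributions $(\mathbb Q_x)_{x\in\Theta}$ with the following property. For every $\kappa'$-Lipschitz map $T:\Theta\to\Theta$, the choice $\hat{\mathbb P}(\theta)=\mathbb Q_{T(\theta)}$ gives an instance with $G=T$.*
3. *Suppose in addition that $\kappa'<1$ and $k=2t+2$. Consider any deterministic method that knows $\Theta,\Xi,l,\lambda$, adaptively deploys $\theta_0=0,\theta_1,\dots,\theta_{t-1}$, observes the induced distributions, and outputs $\theta_t$. On some instance of the second claim,*
$$\|\theta_t-\theta_s\|\ge\sqrt{1-\kappa'^2}\,(\kappa')^t\,\|\theta_0-\theta_s\|>0.$$

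**Remark 3.** For $\delta=0$, every stable point is fixed by both algorithms. The first claim thus rules out global convergence to a single point above $\varepsilon_\star$. The second claim shows that, for constant penalties and $\varepsilon>\varepsilon_\star$, finding a stable point contains the fixed-point problem for slightly expansive maps. That problem underlies the query lower bound of [11].

## IV. Suboptimality guarantee

A smaller penalty can enlarge $\varepsilon_\star$, but it also changes the stable point. We therefore evaluate the stable point in the original risk $\mathrm{PR}$ as well as in $\mathrm{RPR}$.

**Theorem 4.** *Let $l$ be $L_\zeta$-Lipschitz in $\zeta$.*

1. *Under Assumptions 1–4, every stable point satisfies*
$$\mathrm{RPR}(\theta_s)-\inf\mathrm{RPR}\le\frac{\varepsilon^2L_\zeta^2}{2\gamma},\qquad \mathrm{PR}(\theta_s)-\inf\mathrm{PR}\le\frac{\varepsilon^2L_\zeta^2}{2\gamma}+\frac{L_\zeta^2}{4\lambda_{\min}}.$$
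2. *Let Assumptions 1 and 2 hold with $p\ge2$. Suppose that $l(\theta,\zeta)-\frac\sigma2\|\zeta\|^2$ is concave in $\zeta$, where $0\le\sigma<m/\varepsilon^2$. Then the constant penalty $\lambda=m/\varepsilon^2$ satisfies Assumptions 3 and 4, and*
$$\kappa\le\frac1{\sqrt{2-\sigma\varepsilon^2/m}}<1,\qquad\mathrm{PR}(\theta_s)-\inf\mathrm{PR}\le\frac{3\varepsilon^2L_\zeta^2}{4m}.$$

*Proof.* By Danskin's theorem, $\nabla_\xi f=2\lambda(\theta)(\zeta^*-\xi)$. Testing the optimality condition for $\zeta^*$ at the point $\xi\in\Xi$ gives
$$2\lambda(\theta)\|\zeta^*-\xi\|^2\le\nabla_\zeta l(\theta,\zeta^*)^\top(\zeta^*-\xi)\le L_\zeta\|\zeta^*-\xi\|.$$
Hence $f$ is $L_\zeta$-Lipschitz in $\xi$.

We now use the comparison argument of [1], [2]. Let $\theta\in\Theta$ and $r=\|\theta-\theta_s\|$. Strong convexity and $W_1\le W_p$ yield
$$\mathrm{RPR}(\theta_s)+\tfrac\gamma2r^2\le\mathbb E_{\hat{\mathbb P}(\theta_s)}f(\theta,\xi)\le\mathrm{RPR}(\theta)+\varepsilon L_\zeta r.$$
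Maximizing $\varepsilon L_\zeta r-\gamma r^2/2$ over $r$ gives the bound for $\mathrm{RPR}$. The bound for $\mathrm{PR}$ follows because
$$0\le f-l\le\max_{s\ge0}(L_\zeta s-\lambda_{\min}s^2)=L_\zeta^2/(4\lambda_{\min}).$$

In the second claim, $\gamma=m$, $K=0$ and $\mu=2\lambda-\sigma>\lambda$. Lemma 2 gives $\kappa^2\le\varepsilon^2\lambda^2/(m\mu)=\lambda/\mu$, which is the stated rate. The risk bound is the first claim with $\lambda_{\min}=m/\varepsilon^2$. ∎

**Remark 4.** If the full gradient of $l$ is $L$-Lipschitz, we may take $\sigma=L$. Robust retraining then converges for $\varepsilon<\sqrt{m/L}$. If $l$ is concave in $\zeta$, exact robust retraining converges at rate $1/\sqrt2$ for every $\varepsilon$.

The cost in risk is small in the worst case. For $l=\frac m2\theta^2+L_\zeta\zeta$, with data concentrated at $\varepsilon\theta$ and large intervals as domains, the nonrobust stable point $0$ already has gap $\varepsilon^2L_\zeta^2/(2m)$. Theorem 4 loses a factor $3/2$ against this value. Neither the penalty nor the bound involves $L$.

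## V. Example

The thresholds can be compared analytically for credit scoring. Let $\zeta$ be an applicant's feature vector multiplied by the label $\pm1$, and let
$$l(\theta,\zeta)=\log(1+e^{-\theta^\top\zeta})+\tfrac m2\|\theta\|^2.$$
Let $\Theta$ and $\Xi$ be centered balls of radii $R$ and $X$ in dimension at least two. As in [1], applicants shift their strategic features by $-\varepsilon$ times the corresponding weights. We assume that the shifted data remain in $\Xi$, so Assumption 1 holds with $p=2$.

Here $0\preceq\nabla^2_\zeta l\preceq(R^2/4)I$. With $\lambda=\mu=R^2/4$, Lemma 2 gives $\varepsilon_\star\ge2\sqrt m/R$, regardless of $X$.

On the other hand, evaluating the mixed Hessian at $\theta\perp\zeta$ shows that $L\ge XR/4$. Every constant penalty has $\mu\le2\lambda$, so both conditions in (2) force $\varepsilon<4m/(XR)$. For $m=0.01$, $R=1$ and $X=10$, the certified range grows from at most $\varepsilon<0.004$ to $\varepsilon<0.2$.

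## VI. Conclusion

We found the exact sensitivity threshold for Wasserstein-penalized retraining and, for constant penalties, the optimal deterministic rate per deployment. The gain over earlier conditions comes mainly from the curvature that the adversary adds to the loss. The boundary case $\varepsilon=\varepsilon_\star$ and the formulation with a hard Wasserstein radius are not treated here.

## Appendix

Throughout, $u=b-c$. We use the following fact. For vectors $y,z$,
$$z=Ny\ \text{ for some }\ 0\preceq N\preceq\mu^{-1}I\quad\Longleftrightarrow\quad\mu\|z\|^2\le z^\top y.\tag{6}$$
The forward direction follows from $\mu N^2\preceq N$. For the converse, take $N=zz^\top/(z^\top y)$, or $N=0$ if $z=0$.

**Proof of Lemma 2.** The objective in (3) equals
$$w^\top(c+2\bar\lambda Nu)-u^\top Nu.$$
Writing $w=s\hat w$ with $\|\hat w\|\le1$ exhibits $h$ as a supremum of affine functions of $s$, so $h$ is convex. It is clearly nondecreasing, and $h(0)=0$.

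*Claim 1.* Let $e$ be a unit vector and $z=2\bar\lambda Ne$. Then
$$e^\top(c+2\bar\lambda Nu)=b^\top z+c^\top(e-z),$$
whose maximum over $b,c$ is $L\|z\|+K\|e-z\|$. By (6), $z$ ranges over the set $\mu\|z\|^2\le2\bar\lambda z^\top e$. On this set, $t=\|z\|$ ranges over $[0,2\bar\lambda/\mu]$. In dimension at least two, the largest value of $\|e-z\|^2$ for given $t$ is $1+(1-\mu/\bar\lambda)t^2$. Thus $\sup\|c+2\bar\lambda Nu\|=\ell$, and
$$\ell s-(L+K)^2/\mu\le h(s)\le\ell s.$$
It follows that $h$ is finite and continuous, and that $\gamma/\ell\le\varepsilon_\star<\infty$.

For $(p,n)=(1,\infty)$ and large $s$, let $S=s$ with probability $\gamma/h(s)$, and $S=0$ otherwise. Then $S$ is feasible in (4), and $\|S\|_1\to\gamma/\ell$ as $s\to\infty$.

The square root in the definition of $\ell$ is at most $\sqrt{1+t^2}<1+2\bar\lambda/\mu$. Hence $\ell\le\ell_0$, strictly if $K>0$.

*Claim 2.* Since $u^\top Nu\ge\mu\|Nu\|^2$, the objective in (3) is at most
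$$Ks+2\bar\lambda s\|Nu\|-\mu\|Nu\|^2\le Ks+\bar\lambda^2s^2/\mu.\tag{7}$$
If $L\ge K+\bar\lambda s$, the last value is attained at $N=\mu^{-1}I$, $w=se$, $c=Ke$, $b=(K+\bar\lambda s)e$.

The claimed bound is the positive root $x$ of $Kx+a\bar\lambda^2x^2/\mu=\gamma$. In both cases, $\mathbb ES\le\|S\|_p$ and $\mathbb ES^2\le a\|S\|_p^2$. By (7), every feasible $S$ has $\|S\|_p\ge x$.

Conversely, let $S=ax$ with probability $1/a$, and $S=0$ otherwise. Then $S\in\mathcal S_n$, $\|S\|_p=x$ and $\bar\lambda ax\le\sqrt{a\gamma\mu}$. If $L\ge K+\sqrt{a\gamma\mu}$, the bound (7) is attained at $s=ax$, so $\mathbb Eh(S)=\gamma$.

*Claim 3.* Let $K=0$. The left side of (7), with $B=\mu\|Nb\|\le L$, gives
$$h(s)=\max_{0\le B\le L}\frac{2\lambda Bs-B^2}{\mu},\tag{8}$$
where each value is attained by $N=\mu^{-1}I$, $b=Be$, $w=se$. The maximizer is $B=\min\{\lambda s,L\}$.

For feasible $S$, put $B=\min\{\lambda S,L\}$ and $q=\mathbb EB^2/L^2\in(0,1]$. The exponent conjugate to $p$ is at least $2$, so Hölder's inequality gives
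$$m\mu+qL^2\le2\lambda\,\mathbb E[BS]\le2\lambda Lq^{1-1/p}\|S\|_p.$$
Conversely, given $q$, let $S=(m\mu+qL^2)/(2\lambda Lq)$ with probability $q$, and $S=0$ otherwise. This $S$ is feasible by (8) with $B=L$, and it has the required norm.

*Claim 4.* For $K>0$, use $\ell<\ell_0$. Now let $K=0$, so that $\ell_0=2\lambda L/\mu$. If $n<\infty$, the infimum in (4) is attained, and (8) gives $h(s)<\ell_0s$ for $s>0$. The claim follows. If $n=\infty$ and $1<p\le2$, the infimum in Claim 3 is attained and exceeds $m\mu/(2\lambda L)$. Finally, $\varepsilon_\star$ is nondecreasing in $p$. ∎

**Proof of Lemma 3.** Write $\zeta=\zeta^*(\theta,\xi)$, $\zeta'=\zeta^*(\theta',\xi')$, $\lambda=\lambda(\theta)$ and $\lambda'=\lambda(\theta')$. Set
$$z=\frac{\zeta-\zeta'}r,\qquad w=\frac{\xi-\xi'}r,\qquad v=(\zeta-\xi)+(\zeta'-\xi'),\qquad c=-\frac{\lambda-\lambda'}{r}\,v.$$
Then $\|c\|\le K$. By (1), there is a vector $b$ with $\|b\|\le L$ and
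$$l(\theta,\zeta)-l(\theta',\zeta)-l(\theta,\zeta')+l(\theta',\zeta')=-r^2b^\top z.$$

By Lemma 1 and strong convexity of $\phi$ in $\theta$, the left side of (5) is at least
$$\gamma r^2+\phi(\theta,\xi,\zeta)-\phi(\theta',\xi,\zeta)+\phi(\theta',\xi',\zeta')-\phi(\theta,\xi',\zeta').$$
Since $\|\zeta-\xi\|^2-\|\zeta'-\xi'\|^2=r\,v^\top(z-w)$, this expression equals $r^2[\gamma-u^\top z-c^\top w]$. It remains to show that
$$u^\top z+c^\top w\le h(\|w\|).\tag{9}$$

Strong concavity and the optimality of $\zeta,\zeta'$ give
$$\begin{aligned}\mu r^2\|z\|^2&\le\phi(\theta,\xi,\zeta)-\phi(\theta,\xi,\zeta')+\phi(\theta',\xi',\zeta')-\phi(\theta',\xi',\zeta)\\&=-r^2b^\top z-\lambda r\,z^\top(v-rw)+\lambda'r\,z^\top(v+rw)\\&=r^2\big[(\lambda+\lambda')z^\top w-u^\top z\big].\end{aligned}$$
If $u^\top z\le0$, then (9) follows by taking $N=0$ in (3). If $u^\top z>0$, the last display forces $z^\top w>0$, and hence $\mu\|z\|^2\le z^\top(2\bar\lambda w-u)$. By (6), $z=N(2\bar\lambda w-u)$ for an admissible $N$. The left side of (9) is then a value of the objective in (3). ∎

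**Proof of Theorem 1.** Let $x=G(\theta)$ and $x'=G(\theta')$, and suppose that $r=\|x-x'\|>0$. Let $(\xi,\xi')$ be a $W_p$-optimal coupling of $\hat{\mathbb P}(\theta)$ and $\hat{\mathbb P}(\theta')$. For $n<\infty$, Birkhoff's theorem lets us take it to be a matching of the two lists. Thus $S=\|\xi-\xi'\|/r$ belongs to $\mathcal S_n$.

Adding the optimality conditions for $x$ and $x'$ and applying Lemma 3, we get
$$0\ge\mathbb E\big[\nabla_\theta f(x,\xi)-\nabla_\theta f(x',\xi')\big]^\top(x-x')\ge r^2\big[\gamma-\mathbb Eh(S)\big].$$
So $S$ is feasible in (4), and $\varepsilon_\star\le\|S\|_p\le\varepsilon\|\theta-\theta'\|/r$. This shows that $G$ is $\kappa$-Lipschitz. For $\kappa<1$, Banach's theorem gives existence, uniqueness and the second claim.

For the first claim, apply Lemma 4 with $\xi=\xi'$ and $\eta=1/\beta$, which is allowed because $\beta>\gamma$. The exact inner step is a $(1-\gamma/\beta)$-contraction with fixed point $G(\theta_t)$. Each inexact step adds an error of at most $(L+K)\delta/\beta$. Therefore
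$$\|\theta_{t+1}-G(\theta_t)\|\le(1-\gamma/\beta)^J\|\theta_t-G(\theta_t)\|+(L+K)\delta/\gamma.$$
Also, $\|G(\theta_t)-\theta_s\|\le\kappa\|\theta_t-\theta_s\|$, and hence $\|\theta_t-G(\theta_t)\|\le(1+\kappa)\|\theta_t-\theta_s\|$. It follows that
$$\|\theta_{t+1}-\theta_s\|\le\kappa_J\|\theta_t-\theta_s\|+(L+K)\delta/\gamma.$$
Iterating this inequality proves the claim. ∎

**Proof of Lemma 4.** Suppose first that $f$ is smooth and that both endpoints are interior. At a point of the segment from $(\theta',\xi')$ to $(\theta,\xi)$, let $A$ and $C$ be the Jacobians of $\nabla_\theta f$ in $\theta$ and $\xi$. Then $A$ is symmetric and $\gamma I\preceq A\preceq\beta I$.

Fix a unit vector $y$, and put $\chi=y^\top Ay-\gamma\ge0$. Since $\|(A-\gamma I)y\|^2\le(\beta-\gamma)\chi$, we have
$$\|(I-\eta A)y\|^2\le(1-\eta\gamma)^2-2\eta\omega\chi.$$
Concavity of the square root and $0<1-\eta\gamma\le1$ then give
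$$\|(I-\eta A)y\|\le1-\eta\gamma-\eta\omega\chi.\tag{10}$$

Apply (5) to the increment $(ty,tw)$ and let $t\downarrow0$. This gives, for every $w$,
$$-y^\top Cw\le\chi+h(\|w\|).\tag{11}$$
Take $w=(\xi-\xi')/(\omega r)$. Multiply (10) by $r$ and (11) by $\eta\omega r$, and add. The terms in $\chi$ cancel, so
$$y^\top\big[(I-\eta A)(\theta-\theta')-\eta C(\xi-\xi')\big]\le r\big[1-\eta\gamma+\eta\omega h(\|w\|)\big].$$
Integrating along the segment and maximizing over $y$ proves the lemma in this case.

For general $f$ and interior endpoints, convolve $f$ in $(\theta,\xi)$ with a smooth probability kernel of small support. Averaging over translates preserves (5), $\gamma$-strong convexity and $\beta$-smoothness near the segment, and these are the only properties used above. Let the support shrink to a point. Boundary endpoints follow by continuity of $\nabla_\theta f$ and $h$. ∎

**Proof of Theorem 2.** Let $V(\theta)=\mathbb E_{\hat{\mathbb P}(\theta)}\nabla_\theta f(\theta,\xi)$. The step-size condition says that $\omega\ge\kappa$. Let $r=\|\theta-\theta'\|>0$, couple the two distributions as in the proof of Theorem 1, and put $S=\|\xi-\xi'\|/(\kappa r)$. Then $\|S\|_p\le\varepsilon_\star$.

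By (4), $\mathbb Eh(tS)<\gamma$ for $0\le t<1$, so $\mathbb Eh(S)\le\gamma$ by continuity. Convexity and $h(0)=0$ give $\omega h(\kappa S/\omega)\le\kappa h(S)$. Taking expectations in Lemma 4, we obtain
$$\|\theta-\theta'-\eta(V(\theta)-V(\theta'))\|\le(1-\eta\gamma+\eta\gamma\kappa)\,r.$$
The projection is nonexpansive, and $\theta_s=\mathrm{Proj}_\Theta(\theta_s-\eta V(\theta_s))$. Therefore
$$\|\theta_{t+1}-\theta_s\|\le\big(1-\eta\gamma(1-\kappa)\big)\|\theta_t-\theta_s\|+\eta(L+K)\delta.$$
Iterating proves the theorem. ∎

**Proof of Theorem 3.** Write $\langle\cdot\rangle$ for the average over $i=1,\dots,n$. For every $\varepsilon'>\varepsilon_\star$, there are $s_1,\dots,s_n\ge0$ with
$$\langle s_i^p\rangle^{1/p}<\varepsilon',\qquad\langle h(s_i)\rangle>\gamma.\tag{12}$$
To see this, take a feasible $S$ with $\|S\|_p<\varepsilon'$, multiply it by some $t>1$ close to $1$, and use $h(ts)\ge th(s)$. If $n=\infty$, replace the result by sufficiently many equally spaced quantiles, and let $n$ denote their number from now on.

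Both constructions use a unit vector $e$, a small $\varrho>0$, and the balls $U_i$ of radius $\varrho$ around $y_i=4i\varrho e$. These balls are at distance at least $2\varrho$ from one another. *Mollifying* means convolving with a smooth even probability kernel supported in the ball of radius $\varrho/2$.

Suppose that on each $U_i$ we are given an $L$-Lipschitz affine map that vanishes at $y_i$. These maps are bounded by $L\varrho$, so together they are $L$-Lipschitz on $\bigcup_iU_i$. Kirszbraun's extension theorem, followed by mollification, yields a smooth $L$-Lipschitz map that agrees with the $i$th map within distance $\varrho/2$ of $y_i$. We say that it *interpolates* the given maps.

*Claim 1.* Use (12) with $\varepsilon'=\varepsilon$. Choose admissible tuples $(b_i,c_i,w_i,N_i)$ in a common dimension, with $\|w_i\|\le s_i$ and
$$\big\langle c_i^\top w_i+(b_i-c_i)^\top N_i(2\bar\lambda w_i-b_i+c_i)\big\rangle>\gamma.\tag{13}$$
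Append one coordinate, in which $b_i,w_i,N_i$ vanish, to arrange that $\|c_i\|=K$. Apply an orthogonal map to each tuple so that $c_i=-Ke$. Neither step changes (13). After a small perturbation that preserves (13), the inverses $M_i=N_i^{-1}$ exist and satisfy $M_i\succeq\mu'I$ for some $\mu'>\mu$.

Let $\psi$ interpolate the functions $b_i^\top(y-y_i)$. Put $\Lambda=2\max_i\|M_i\|$ and
$$Q_i(y)=\tfrac\Lambda2\|y\|^2-\tfrac12(y-y_i)^\top(\Lambda I-M_i)(y-y_i).$$
On $U_i$, the subtracted term is at most $\Lambda\varrho^2/2$ for $Q_i$, and at least $9\Lambda\varrho^2/4$ for $Q_j$ with $j\ne i$. Hence $\max_jQ_j=Q_i$ on $U_i$. The mollification $\Omega$ of $\max_jQ_j$ is therefore smooth and $\mu'$-strongly convex, with $\nabla\Omega(y_i)=\Lambda y_i$ and $\nabla^2\Omega(y_i)=M_i$.

Choose $0<D<D_\xi$, $\lambda_0\in(\lambda_{\min},\bar\lambda)$ and $\lambda_1\in(0,L_\lambda)$. For a constant penalty, take $\lambda_0=\bar\lambda$ and $\lambda_1=0$ instead. Let $\Xi$ be the ball of diameter $D_\xi$ centered at $-De/2$, which has $0$ and $-De$ in its interior. On $\Theta=[-R,R]$, define
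$$\begin{aligned}\lambda(\theta)&=\lambda_0+\lambda_1\theta+\tfrac12H_\lambda\theta^2,\\ l(\theta,\zeta)&=\tfrac m2\theta^2+\alpha\theta-\theta\psi(\zeta)-\Omega(\zeta)+\lambda_0\|\zeta+De\|^2,\\ \xi_i(\theta)&=-De+\tfrac{\Lambda}{2\lambda_0}y_i+\theta w_i,\end{aligned}$$
and let $\hat{\mathbb P}(\theta)$ be uniform on the points $\xi_i(\theta)$.

For small $\varrho$, and then small $R$, all $y_i$ and $\xi_i(\theta)$ are interior to $\Xi$, and Assumptions 1–3 hold. Assumption 4 also holds for small $R$, because
$$\nabla_\zeta^2\phi=-\nabla^2\Omega-\theta\nabla^2\psi+2(\lambda_0-\lambda(\theta))I\preceq-\mu I.$$

Let $\zeta_i(\theta)=\zeta^*(\theta,\xi_i(\theta))$. Since $\nabla_\zeta\phi(0,\xi_i(0),y_i)=0$, we have $\zeta_i(0)=y_i$. Put $v_i=y_i-\xi_i(0)$ and $\tilde c_i=-2\lambda_1v_i$. The implicit function theorem gives
$$\dot\zeta_i(0)=N_i(2\lambda_0w_i-b_i+\tilde c_i).$$
By Lemma 1, the mean gradient at the deployed model is
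$$V(\theta)=m\theta+\alpha-\big\langle\psi(\zeta_i(\theta))+(\lambda_1+H_\lambda\theta)\|\zeta_i(\theta)-\xi_i(\theta)\|^2\big\rangle.$$
Choose $\alpha$ so that $V(0)=0$. Differentiating gives
$$\dot V(0)=m-H_\lambda\langle\|v_i\|^2\rangle-\big\langle\tilde c_i^\top w_i+(b_i-\tilde c_i)^\top\dot\zeta_i(0)\big\rangle.$$
As $(\varrho,D,\lambda_0,\lambda_1)\to(0,D_\xi,\bar\lambda,L_\lambda)$, we have $v_i\to D_\xi e$ and $\tilde c_i\to c_i$. By (13), we can fix these four parameters so that $\dot V(0)<0$.

Finally, take $R$ so small that the assumptions hold and $V(R)<0<V(-R)$. Each $\theta\in\{-R,0,R\}$ satisfies $V(\theta)(x-\theta)\ge0$ for all $x\in\Theta$. All three points are therefore stable.

*Claim 2.* Use (12) with $\varepsilon'=\varepsilon/\kappa'$, and put $B_i=\min\{\lambda s_i,L\}$. By (8),
$$\mu':=\langle2\lambda B_is_i-B_i^2\rangle/m>\mu.$$
Let $\psi:\mathbb R^k\to\mathbb R^k$ interpolate the maps $B_i(y-y_i)$. Let $\Xi$ and $\Theta$ be the centered balls in $\mathbb R^k$ of radii $D_\xi/2$ and $R$. Define
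$$l(x,\zeta)=\tfrac m2\|x\|^2-x^\top\psi(\zeta)+(\lambda-\mu'/2)\|\zeta\|^2,$$
and let $\mathbb Q_x$ be uniform on the points $\frac{\mu'}{2\lambda}y_i+s_ix$.

Take $\varrho$ small and then $R$ small, independently of $T$. All these points then lie in $\Xi$, and Assumptions 2–4 hold. Assumption 1 holds for $\hat{\mathbb P}(\theta)=\mathbb Q_{T(\theta)}$, because $\varepsilon'\kappa'=\varepsilon$.

For a candidate model $x$ and the $i$th point of $\hat{\mathbb P}(\theta)$, the inner maximizer is
$$y_i+\big(2\lambda s_iT(\theta)-B_ix\big)/\mu'.$$
Indeed, for small $R$ this point lies in $\Xi$ within $\varrho/2$ of $y_i$, and $\nabla_\zeta\phi$ vanishes there. Consequently,
$$\mathbb E_{\hat{\mathbb P}(\theta)}\nabla_xf(x,\xi)=mx-\frac{\big\langle B_i(2\lambda s_iT(\theta)-B_ix)\big\rangle}{\mu'}=\frac{2\lambda\langle B_is_i\rangle}{\mu'}\big(x-T(\theta)\big).$$
This vanishes at $x=T(\theta)$, so $G=T$.

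*Claim 3.* For $j=0,\dots,t$, once the method has produced $\theta_j$, choose a unit vector $e_j$ orthogonal to $\theta_0,\dots,\theta_j$ and to $e_0,\dots,e_{j-1}$. This is possible because $k=2t+2$. Answer the deployments according to
$$T(x)=(1-\kappa')Re_0+\kappa'\sum_{j=0}^{t-1}(e_j^\top x)\,e_{j+1}.$$
The value $T(\theta_i)$ involves only $e_0,\dots,e_i$. The answers are thus well defined and consistent with the final map, which is a $\kappa'$-Lipschitz self-map of $\Theta$.

Its fixed point is $\theta_s=(1-\kappa')R\sum_{j=0}^t(\kappa')^je_j$, and $0<\|\theta_s\|\le(1-\kappa')R/\sqrt{1-\kappa'^2}$. Since $e_t\perp\theta_t$,
$$\|\theta_t-\theta_s\|\ge e_t^\top\theta_s=(1-\kappa')R(\kappa')^t\ge\sqrt{1-\kappa'^2}\,(\kappa')^t\|\theta_s\|.\qquad∎$$
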